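# The Computational Cost of Private Distribution Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

For several basic distribution testing problems, differential privacy adds only a lower-order term to the sample complexity. The standard general method, subsample-and-aggregate, instead multiplies it by $1/\xi$, where $\xi$ is the privacy parameter. We show that this method is essentially optimal for polynomial-time testers, assuming one-way functions secure against polynomial-size circuits.

For every constant $\gamma\in(0,1)$ and constant proximity parameter $\epsilon\le1/2$, we construct a property of distributions over a domain of size $2s^2$. For all $\xi\in[1/s,1]$ its sample complexity is $\Theta(s)$, with or without privacy, yet polynomial-time private testers need $s^{1-\gamma}/\xi$ samples. With subexponentially secure pseudorandom generators, the bound becomes $s/(\xi\,\mathrm{polylog}\,s)$. The same property has a polynomial-time tester that uses $O(s)$ samples and withstands the adversarial replacement of $s^{1-\gamma}$ of them. Hence the known sample-preserving conversions from robustness to privacy cannot be made efficient in general, even for one bit of output.

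## 1 Introduction

A distribution tester receives samples from an unknown distribution and decides whether it has a given property or is far from having it. When each sample describes a person, the decision should be differentially private. The basic question is how many additional samples this requires.

A tester with $s$ samples can always be made $\xi$-private with $O(s/\xi)$ samples, by running it on disjoint blocks and aggregating the answers privately [NRS07, CDK17, ADR18]. This preserves polynomial running time, but it is often wasteful. For identity and closeness testing, privacy costs an additive term that is negligible over a wide range of parameters [ADR18, ASZ18].

Aliakbarpour, Diakonikolas, Kane and Rubinfeld [ADKR19] sought a general technique with this behavior. They average a statistic over all permutations of the samples, bound its sensitivity on typical inputs, and stretch the resulting private tester to all other inputs. They apply this to independence testing and to closeness testing with unequal sample sizes, and suggest that other testers may be handled similarly.

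Without a time bound, the stretching step is completely general. Any algorithm that is purely private on a subset of inputs extends to all inputs [BCSZ18]. In particular, a tester that tolerates $\Theta(1/\xi)$ corrupted samples can be made private with no additional samples; see also [AUZ23, HKMN23]. These constructions take exponential time. We ask whether any general *efficient* technique exists:

> If a property is efficiently testable, and privacy is statistically free, is privacy also free for efficient testers?

**Our Contributions.** Assuming one-way functions, the answer is no. Theorem 3.4 gives, for any constant $\gamma\in(0,1)$ and constant proximity parameter $\epsilon\le 1/2$, a property over a domain of size $n=2s^2$ with the following sample complexities. Here $1/s\le\xi\le1$.

| Requirement | Unbounded time | Polynomial time |
|---|---|---|
| None | $\Theta(s)$ | $\Theta(s)$ |
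| Robust to $s^{1-\gamma}$ corruptions, with error $2^{-s^{1-\gamma}}$ | $\Theta(s)$ | $\Theta(s)$ |
| $\xi$-private | $\Theta(s)$ | between $s^{1-\gamma}/\xi$ and $O(s/\xi)$ |

Under subexponential security, the two bounds in the last entry match up to a polylogarithmic factor. The lower bound allows time polynomial in the domain size. It also allows approximate privacy with $\delta\le\xi$.

At $\xi=1/s$ the gap is nearly quadratic: $\Theta(\sqrt n)$ samples suffice, but efficient private testers need almost $n$. No gap can be more than quadratic for a property whose optimal non-private tester is efficient.

The middle row is the main difficulty. Privacy implies robustness, so the usual way to show that a private problem is hard is to show that its robust version is hard. Here the robust version is easy. The obstacle is that privacy must also hold on inputs for which no answer is prescribed, and an efficient algorithm cannot recognize those inputs.

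The property is artificial and depends on $\gamma$ and $\epsilon$. We do not claim that exact membership in it is efficiently decidable. Section 3.4 shows that the first and last rows also occur for a natural property, linear dependence, under a low-noise parity assumption.

**Related Work.** Private distribution testing has mainly been studied in terms of sample complexity [CDK17, ADR18, ASZ18, ADKR19, Zha21]. Cryptographic hardness is known for private tasks with long outputs, such as data release and learning [DNRRV09, BZ16]. Georgiev and Hopkins [GH22] derive computational gaps for private estimation from gaps for robust estimation.

The closest results are lower bounds for *black-box* privacy wrappers [LRSS25, SS25, BLMS26]. In particular, Steinke and Steinke [SS25] show that a wrapper needs many oracle calls to use substantially fewer samples than subsample-and-aggregate. Those bounds do not constrain an algorithm designed for a known property, whereas ours does. We are not aware of an earlier separation of efficient robustness from efficient privacy for distribution testing.

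Several ingredients come from earlier work. Spreading a secret across samples with a randomized code follows Decatur, Goldreich and Ron [DGR99]. Our pairs of locks are Lamport's signature keys [Lam79], made binding by the sparseness of a generator's range as in [Nao91].

We also need a hardness lemma for the nearest codeword problem, whose inapproximability goes back to [ABSS97]. Our proof uses the encoding of Parvaresh and Vardy in the parameter regime of Guruswami, Umans and Vadhan [PV05, GUV09]. It borrows the idea of certifying sparsity through power sums and Hankel matrices. We recall that idea from a 2026 announcement by OpenAI of polynomial-factor hardness for the closest vector problem, whose text we have not checked. We prove the version we need in full, and claim no priority for its consequences in hardness of approximation.

## 2 Preliminaries

### 2.1 Definitions

**Notation:** Logarithms are in base two. We write $d_{TV}(p,p')=\frac12\|p-p'\|_1$, and $\hat p$ for the empirical distribution of a sample set. The weight of a binary vector is its number of nonzero entries.

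**Distribution Testing:** A property $\mathcal P$ is a set of distributions over a domain of size $n$. A distribution is $\epsilon$-far from $\mathcal P$ if its $\ell_1$-distance to every member is at least $\epsilon$. An $\epsilon$-tester takes $N$ independent samples from $p$ and satisfies the following with probability at least $2/3$:

- **Completeness case:** if $p\in\mathcal P$, it accepts.
- **Soundness case:** if $p$ is $\epsilon$-far from $\mathcal P$, it rejects.

A deterministic tester is *$k$-robust with error $\beta$* if, in both cases, with probability $1-\beta$ over the sample set $X$, it answers correctly on every $X'$ that differs from $X$ in at most $k$ samples. Thus the adversary sees $X$ and has unlimited computational power.

**Privacy:** A tester $\mathcal A$ is $(\xi,\delta)$-private if
$$\Pr[\mathcal A(X)=o]\le e^\xi\Pr[\mathcal A(X')=o]+\delta$$
for both outputs $o$ and all $X,X'$ differing in one sample. It is $\xi$-private if $\delta=0$. We use the following form of the coupling method of [ASZ18].

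**Lemma 2.1.** *Let $\delta\le\xi\le1$. The acceptance probabilities of an $N$-sample $(\xi,\delta)$-private tester under $p$ and $p'$ differ by at most $3\xi N\,d_{TV}(p,p')$.*

**Proof:** Changing one sample changes the acceptance probability by at most $e^\xi-1+\delta\le3\xi$. Couple the two sample sets so that they differ in $N\,d_{TV}(p,p')$ places in expectation. $\square$

**Computation:** A tester is *efficient* if it has randomized circuits of size $\mathrm{poly}(n,N,1/\xi)$. The efficient testers we construct are uniform algorithms.

One-way functions are assumed secure against polynomial-size circuits. By [HILL99], they give a polynomial-time generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output polynomial-size circuits distinguish from uniform with only negligible advantage. We call $G$ *subexponentially secure* if, for some constant $a\in(0,1]$, circuits of size $2^{\lambda^a}$ have advantage at most $2^{-\lambda^a}$.

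**Encodings:** Let $s$ be a power of two. A polynomial over $\mathbb F_s$ of degree less than $s/2$ *encodes* a bit string if its top $s/4$ coefficients spell that string, padded with zeros. A *random encoding* has uniform, independent lower $s/4$ coefficients.

The values of a random encoding at any $s/4$ points are uniform and independent. Distinct encodings agree on fewer than $s/2$ points. The Berlekamp–Welch algorithm recovers an encoding in polynomial time from a table of its values with fewer than $s/4$ errors.

## 3 A property that is hard to test privately

The construction has two modes that efficient algorithms cannot tell apart. In the *real* mode, it produces a member of the property and a far distribution, and an efficient tester separates them robustly. In the *fake* mode, it produces two distributions at distance roughly $1/s$. An efficient tester must separate the fake pair as well, and Lemma 2.1 makes this expensive.

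### 3.1 Hiding a sparse solution in a linear system

We need a linear system for which it is hard to decide whether there is a very sparse solution or only nearly dense ones.

**Lemma 3.1.** *Fix $\gamma\in(0,1)$. Given a system $\varphi$ of quadratic equations in $v\ge2$ variables over $\mathbb F_2$ and an integer $K\ge2$, one can construct, in deterministic time $\mathrm{poly}(|\varphi|,v,K)$, a linear system $He=y$ over $\mathbb F_2$ with $m\le tK^{1+\gamma}$ unknowns, where $t=(v\log K)^{O(1/\gamma)}$, such that:*

1. *if $\varphi$ is satisfiable, the system has a solution of weight at most $t$;*
2. *if $\varphi$ is unsatisfiable, it has no solution of weight at most $K$.*

*The numbers $m$ and $t$ depend only on $v$, $K$ and $\gamma$.*

The proof is in Section B.

**Parameters:** Fix constants $\gamma\in(0,1)$ and $\epsilon\in(0,1/2]$. Let $s$ be a sufficiently large power of two, and let $\theta\in(\epsilon/16,\epsilon/8]$ be a power of $1/2$. Put
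$$k=\lceil s^{1-\gamma}\rceil,\qquad K=4k.$$

For $u\in\{0,1\}^{2\lambda}$, express "$G(\sigma)=u$" as a quadratic system with one variable per wire of a circuit for $G$. It has $v=\mathrm{poly}(\lambda)$ variables. Apply Lemma 3.1, with $\gamma/2$ in place of $\gamma$, to obtain $H_ue=y_u$.

Take $\lambda=\lceil s^\eta\rceil$ for a constant $\eta>0$ small enough that
$$t\lambda\log s=o(s^{\gamma/2}).\tag{1}$$
If $G$ is subexponentially secure, take $\lambda=\lceil(\log s)^{2/a}\rceil$ instead. Then $t\lambda\log s=\mathrm{polylog}\,s$.

In both cases $s2^{-\lambda}=o(1)$, and circuits of size $\mathrm{poly}(s)$ have advantage $s^{-\omega(1)}$ against $G$. Since $m=O(ts^{1-\gamma/2})$, Equation (1) also gives
$$m\lambda\log s=o(s).\tag{2}$$

### 3.2 Turning corruptions into erasures

Suppose $u$ is outside the range of $G$. Gaussian elimination then distinguishes $H_ux=0$ from $H_ux=y_u$ even after $K$ coordinates of $x$ are erased. It does not handle coordinates that are *changed*. We prevent changes by locking each coordinate.

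**Definition 3.2.** A *header* $z$ consists of $u\in\{0,1\}^{2\lambda}$ and *locks* $\ell_{j,b}\in\{0,1\}^{2\lambda}$ for $j\in[m]$, $b\in\{0,1\}$. A *key string* is $\kappa=(\kappa_1,\dots,\kappa_m)$ with $\kappa_j\in\{0,1\}^\lambda$. Index $j$ *opens to* $b$ if $G(\kappa_j)=\ell_{j,b}$, with $b=0$ in case of a tie.

- The string $\kappa$ is *valid* for $z$ if all but at most $K$ indices open, and the opened bits agree with some vector in $\ker H_u$.
- The header $z$ is *good* if some key string is valid for it.
- The pair $(z,\kappa)$ is *sealed* if there is $x\in\ker H_u$ such that, for every $j$, we have $G(\kappa_j)=\ell_{j,x_j}$ and the lock $\ell_{j,1-x_j}$ is outside the range of $G$.

Validity can be checked in polynomial time. If $(z,\kappa)$ is sealed, then $\kappa$ remains valid after any $K$ of its keys are changed: a changed key either fails to open or opens to the same bit.

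### 3.3 The property and its tester

The domain is $\{0,1\}\times\mathbb F_s\times\mathbb F_s$. We call the first coordinate the *channel* and the second the *position*. For $f:\mathbb F_s\to\mathbb F_s$, let $U_c(f)$ be uniform on $\{(c,\alpha,f(\alpha)):\alpha\in\mathbb F_s\}$. Define
$$p_{f,g}=(1-\theta)\,U_0(f)+\theta\,U_1(g).$$

By (2), headers and key strings are short enough to be encoded. We can also assign disjoint sets of $\log s$ positions to the $m\lambda$ bits of a key string. Let $\mathrm{Rep}(\kappa):\mathbb F_s\to\{0,1\}$ repeat each bit of $\kappa$ on its positions and equal zero elsewhere.

**Definition 3.3.** The property $\mathcal P_s$ consists of all $p_{f,g}$ such that $f$ encodes a header $z$ and one of the following holds:

- **(a)** $g=\mathrm{Rep}(\kappa)$, where $(z,\kappa)$ is sealed;
- **(b)** $g$ encodes a key string that is valid for $z$.

The hard instances have type (a). Type (b) guarantees that $U_0(f)$ is within total variation distance $\theta$ of $\mathcal P_s$ whenever $f$ encodes a good header. A tester therefore never has to check that a pair is sealed.

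---

**Algorithm 1** An efficient robust tester

1. For each channel and position, record the value in the first sample at that channel and position, or $0$ if there is none.
2. Decode the two tables to polynomials $f$ and $g$, if possible.
3. Reject unless $f$ was found, $f$ encodes a header $z$, and $d_{TV}(\hat p,U_0(f))\le2\theta$.
4. If $g$ was found and encodes a key string valid for $z$, accept.
5. Form $\kappa'$ by reading each bit from the first channel-1 sample at one of its positions. Use $0$ if there is no such sample or its value is not a bit.
6. Accept if $\kappa'$ is valid for $z$. Otherwise reject.

---

**Theorem 3.4.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $\gamma\in(0,1)$ and $\epsilon\in(0,1/2]$, and let $\xi=\xi(s)\in[1/s,1]$. The following hold for $\epsilon$-testing $\mathcal P_s$, for all sufficiently large powers of two $s$.*

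1. *Algorithm 1 with $O(s)$ samples runs in polynomial time and is $k$-robust with error $2^{-k}$, where $k=\lceil s^{1-\gamma}\rceil$.*
2. *There is a $\xi$-private tester with $O(s)$ samples. Every tester, private or not, needs more than $s/4$ samples.*
3. *Every family of efficient $(\xi,\delta)$-private testers with $\delta\le\xi$ uses at least $s^{1-\gamma}/\xi$ samples. If $G$ is subexponentially secure and $\lambda$ is chosen accordingly, it uses at least $s/(\xi\,\mathrm{polylog}\,s)$ samples.*

The proof is in Section A.

**Remark 3.5** (Tightness). Subsample-and-aggregate gives an efficient private tester with $O(s/\xi)$ samples. More generally, consider a nontrivial property whose optimal sample complexity $s$ is attained efficiently. By Lemma 2.1, its private sample complexity is $\Omega(s+1/\xi)$. So the efficient private complexity is at most quadratic in the unrestricted one. At $\xi=1/s$, Theorem 3.4 attains the exponent $2-\gamma$.

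**Remark 3.6** (An assumption is needed). Suppose $\mathrm P=\mathrm{NP}$. For a deterministic polynomial-time $k$-robust tester, we could compute the Hamming distance from the input to the set of rejected inputs. This statistic has sensitivity one. It is typically above $k$ in the completeness case and zero in the soundness case. Adding Laplace noise would give an efficient $O(1/k)$-private tester with no additional samples.

### 3.4 Consequences and a natural example

First, stretching a private tester from typical inputs to all inputs cannot be done efficiently in general. This remains so if the new tester may take many more samples and need not agree with the old one.

**Corollary 3.7.** *Under the assumptions of Theorem 3.4, let $\xi=1/k$. There are a polynomial-time tester $\mathcal A$ for $\mathcal P_s$ with $O(s)$ samples and a set $\mathcal X^*$ of inputs such that:*

- *$\mathcal X^*$ has probability at least $1-2^{-k}$ under every distribution in $\mathcal P_s$ or $\epsilon$-far from it;*
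- *$\Pr[\mathcal A(X)=o]\le e^{\xi d}\Pr[\mathcal A(X')=o]$ for all $X,X'\in\mathcal X^*$ at Hamming distance $d$.*

*Yet every efficient tester that is $\xi$-private on all inputs needs at least $s^{2-2\gamma}$ samples.*

**Proof:** Let $\mathcal X^*$ contain the inputs around which Algorithm 1 is constant up to Hamming distance $k$. Let $\mathcal A$ run Algorithm 1 and flip its answer with probability $1/4$. Two inputs in $\mathcal X^*$ with different answers are more than $2k$ apart, and $3<e^{2k\xi}$. The remaining claims are parts 1 and 3 of Theorem 3.4. $\square$

Second, call a distribution on $\mathbb F_2^{d+1}$ *linearly dependent* if it is supported on a proper subspace. For this property, efficient means circuit size $\mathrm{poly}(d,N,1/\xi)$.

The low-noise LPN assumption (see [BLVW19]) concerns samples $(a,\langle a,\sigma\rangle+e)$. Here $\sigma\in\mathbb F_2^d$ is a uniform secret, each $a$ is uniform, and each $e$ is Bernoulli with parameter $(\log d)^2/d$. The assumption says that polynomial-size circuits cannot distinguish polynomially many such samples from uniform. The following is an instance of the privacy-to-robustness argument of [GH22].

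**Proposition 3.8.** *Let $\epsilon\in(0,1]$ be constant and $\xi\in[1/d,1]$. Testing linear dependence has sample complexity $\Theta(d)$, with or without $\xi$-privacy. Without privacy this is attained efficiently. Under low-noise LPN, efficient $\xi$-private testers need $\Omega(d/(\xi\log^2d))$ samples.*

**Proof:** Let $Z$ be the minimum, over hyperplanes through the origin, of the number of samples off the hyperplane. In the completeness case $Z=0$. In the soundness case every hyperplane misses mass at least $\epsilon/2$. Chernoff and union bounds then give $Z\ge\epsilon N/4$, except with probability $2^{d+1}e^{-\epsilon N/16}$.

Gaussian elimination decides whether $Z=0$. Since $Z$ has sensitivity one, Laplace noise gives a private tester with $O(d+1/\xi)$ samples.

The noiseless LPN distribution has the property, and the uniform distribution is $1$-far from it. With $d-10$ samples, the vectors $a$ are linearly independent with probability at least $1-2^{-10}$, and the labels are then uniform. This proves the $\Omega(d)$ bound.

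Finally, an efficient tester treats noisy LPN samples as it treats uniform ones. So it separates noisy from noiseless samples with advantage $1/3-o(1)$, on average over $\sigma$. For each $\sigma$, these distributions are at distance $(\log d)^2/d$. Apply Lemma 2.1. $\square$

## A Proof of Theorem 3.4

### A.1 The robust tester

Let $N=Cs$, where $C$ is a large constant depending on $\epsilon$. The subsets of the domain of size at most $s$ have VC dimension $s$. The standard VC bound therefore gives
$$\mathbf E\sup_{|A|\le s}|\hat p(A)-p(A)|=O\big(\sqrt{s/N}\big).$$
By McDiarmid's inequality, for every $p$, with probability at least $1-e^{-s}$,
$$|\hat p(A)-p(A)|\le\theta/10\qquad\text{whenever }|A|\le s.\tag{3}$$

The distance $d_{TV}(p,U_0(f))$ is the maximum of $U_0(f)(A)-p(A)$ over subsets $A$ of the support of $U_0(f)$. So (3) implies
$$\big|d_{TV}(\hat p,U_0(f))-d_{TV}(p,U_0(f))\big|\le\theta/10\qquad\text{for all }f.\tag{4}$$
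Replacing $k$ samples increases this error by at most $k/N\le\theta/10$. Assume (3) for the uncorrupted samples.

**Soundness Case:** Suppose Algorithm 1 accepts a corrupted input. It has then found an encoding $f$ of a good header with $d_{TV}(p,U_0(f))\le2.2\theta$. Some member of type (b) is within $\theta$ of $U_0(f)$. Hence the $\ell_1$-distance from $p$ to $\mathcal P_s$ is at most $6.4\theta<\epsilon$.

**Completeness Case:** Let $p=p_{f,g}\in\mathcal P_s$. Every point in its support has mass at least $\theta/s$. By (3), at most $s/10$ positions of each channel go unsampled. A replacement affects at most two positions: the old one and the new one. Each table in Step 1 thus has at most $s/10+2k<s/4$ errors.

Consequently $f$ is recovered. Since $d_{TV}(p,U_0(f))=\theta$, Step 3 does not reject. If $p$ has type (b), then $g$ is also recovered, and Step 4 accepts.

Suppose $p$ has type (a), with key string $\kappa$. The positions of each bit have total mass $\theta(\log s)/s$. There are at most $s$ bits. For $C\ge2/\theta$, the probability that $2k$ of them go unsampled is at most
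$$s^{2k}\exp(-2kC\theta\log s)\le s^{-2k}.$$
Otherwise, after corruption, $\kappa'$ differs from $\kappa$ in at most $2k+2k=K$ bits. Because $(z,\kappa)$ is sealed, $\kappa'$ is valid and the algorithm accepts.

The total error is at most $e^{-s}+s^{-2k}\le2^{-k}$, and every step takes polynomial time. This proves part 1.

### A.2 The inefficient private tester

With $N=Cs$ samples, compute
$$Z=\min\{d_{TV}(\hat p,U_0(f)) : f\text{ encodes a good header}\}.$$
This statistic has sensitivity at most $1/N$. Accept if $Z+\mathbf{Lap}(1/(N\xi))\le2\theta$. By the Laplace mechanism, the tester is $\xi$-private.

Assume (4). If $p\in\mathcal P_s$, then $Z\le1.1\theta$. If $p$ is $\epsilon$-far, its total variation distance to $\mathcal P_s$ is at least $4\theta$. Its distance to each $U_0(f)$ in the minimum is then at least $3\theta$, so $Z\ge2.9\theta$. Since $N\xi\ge C$, the noise has magnitude at least $0.9\theta$ with probability at most $e^{-0.9C\theta}\le0.1$. This proves the upper bound in part 2.

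### A.3 The hard distributions

Given a bit $b$ and strings $u,d_1,\dots,d_m\in\{0,1\}^{2\lambda}$, generate a distribution as follows.

1. Choose a uniform solution $x$ of $H_ux=b\,y_u$. If there is none, put $x=0$.
2. Choose a uniform key string $\kappa$.
3. Form a header $z$ from $u$ and the locks $\ell_{j,x_j}=G(\kappa_j)$ and $\ell_{j,1-x_j}=d_j$.
4. Let $f$ be a random encoding of $z$, and output $p=p_{f,\mathrm{Rep}(\kappa)}$.

Both this procedure and sampling from $p$ take polynomial time. In experiment $\mathrm{Real}_b$, the strings $u,d_1,\dots,d_m$ are independent and uniform. In experiment $\mathrm{Fake}_b$, they are independent outputs of $G$.

**Lemma A.1.** *With probability $1-o(1)$, $\mathrm{Real}_0$ outputs a member of $\mathcal P_s$, and $\mathrm{Real}_1$ outputs a distribution $\epsilon$-far from $\mathcal P_s$.*

**Proof:** Except with probability $(m+1)2^{-\lambda}=o(1)$, none of $u,d_1,\dots,d_m$ is in the range of $G$. For $b=0$, the pair $(z,\kappa)$ is then sealed, so $p\in\mathcal P_s$.

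Now let $b=1$. Solvability of $H_ux=y_u$ can be checked in polynomial time. It holds for every $u$ in the range of $G$, by Lemma 3.1. By the security of $G$, it holds for uniform $u$ with probability $1-o(1)$. We may thus assume $H_ux=y_u$.

Index $j$ can open only to $x_j$. If $z$ were good, $x$ would agree with some $x'\in\ker H_u$ outside $K$ coordinates. Then $x+x'$ would solve $H_ue=y_u$ with weight at most $K$. This contradicts Lemma 3.1, since $u$ is outside the range of $G$.

Every member $p_{f',g'}$ of $\mathcal P_s$ has a good header, so $f'\ne f$. These polynomials agree on fewer than half of the positions. Therefore $\|p-p_{f',g'}\|_1\ge1-\theta\ge\epsilon$. $\square$

Suppose a tester takes at most $s/4$ samples. Conditioned on $z$ and $\kappa$, the values of $f$ at the distinct sampled positions are uniform and independent. The key string is uniform for both values of $b$. The samples therefore have the same law in $\mathrm{Real}_0$ and $\mathrm{Real}_1$. By Lemma A.1, the tester cannot be correct. This completes part 2.

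**Lemma A.2.** *The outputs $p^0$ of $\mathrm{Fake}_0$ and $p^1$ of $\mathrm{Fake}_1$ can be coupled so that, always,*
$$d_{TV}(p^0,p^1)\le\frac{t\lambda\log s}{s}.$$

**Proof:** Draw $u$ from $G$. By Lemma 3.1, there is a solution $e$ of $H_ue=y_u$ of weight at most $t$. Draw $2m$ independent uniform keys $\kappa_{j,c}$, and set $\ell_{j,c}=G(\kappa_{j,c})$. Draw one random encoding $f$ of the resulting header. Finally draw $x^0$ uniformly from $\ker H_u$, and put $x^1=x^0+e$.

For each $b$, the vector $x^b$ is a uniform solution of $H_ux=b\,y_u$. Given $u$ and $x^b$, the selected keys $\kappa^b=(\kappa_{j,x^b_j})_j$ are uniform. The unselected locks are independent outputs of $G$. Hence $p^b=p_{f,\mathrm{Rep}(\kappa^b)}$ has the law prescribed by $\mathrm{Fake}_b$.

The strings $\kappa^0$ and $\kappa^1$ differ in at most $t$ keys. So $p^0$ and $p^1$ differ at no more than $t\lambda\log s$ positions, each of mass at most $1/s$. $\square$

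### A.4 The computational lower bound

Let $\mathcal A$ be an efficient $(\xi,\delta)$-private tester with $N$ samples. If $N>s^2$, there is nothing to prove. Otherwise $\mathcal A$ has size $\mathrm{poly}(s)$.

By Lemma A.1, its acceptance probabilities in $\mathrm{Real}_0$ and $\mathrm{Real}_1$ differ by at least $1/3-o(1)$.

Generating $p$, sampling from it, and running $\mathcal A$ is a polynomial-size computation on $u,d_1,\dots,d_m$. Replace these $m+1\le s$ strings by outputs of $G$, one at a time. Each replacement changes the acceptance probability by $s^{-\omega(1)}$. For large $s$, the acceptance probabilities in $\mathrm{Fake}_0$ and $\mathrm{Fake}_1$ therefore differ by at least $1/4$.

Privacy holds on all inputs, so Lemmas 2.1 and A.2 give
$$\frac14\le3\xi N\cdot\frac{t\lambda\log s}{s},\qquad\text{that is,}\qquad N\ge\frac{s}{12\,\xi\,t\lambda\log s}.$$
By (1), this is at least $s^{1-\gamma}/\xi$. Under subexponential security it is $s/(\xi\,\mathrm{polylog}\,s)$. This proves part 3. $\square$

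## B Proof of Lemma 3.1

The notation in this section is local. We represent an assignment by one field element and record its powers in Hankel matrices. Each unknown of the linear system contributes a matrix of rank at most one. A sparse solution therefore gives low-rank Hankel matrices, from which we recover an assignment.

### B.1 The construction

**Fields:** Put
$$h=\big\lceil(4v\lceil\log 4K\rceil)^{1/\gamma}\big\rceil.$$
Let $r$ be the least integer with $J:=h^r\ge4K$, so that $J<4Kh$ and $r\le\lceil\log4K\rceil$. Let $q$ be the power of two in $[2vrh,4vrh)$. Then $q\le h^{1+\gamma}$.

Let $\mathbb F=\mathbb F_q(\zeta)$ have degree $v$ over $\mathbb F_q$. Its degree over $\mathbb F_2$ is $D=v\log q$. These fields can be constructed in deterministic polynomial time [Sho90].

For $z\in\mathbb F$, let $Q[z]$ be the polynomial over $\mathbb F_q$ of degree less than $v$ whose value at $\zeta$ is $z$. Let $L_\alpha$, for $\alpha\in\mathbb F_q$, be the Lagrange basis polynomials on $\mathbb F_q$. Every polynomial $R$ over $\mathbb F_q$ of degree less than $q$ satisfies
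$$R(\zeta)=\sum_{\alpha\in\mathbb F_q}L_\alpha(\zeta)\,R(\alpha).\tag{5}$$

**Equations:** Choose $\beta_1,\dots,\beta_v\in\mathbb F$ linearly independent over $\mathbb F_2$. Add the equations $X_l^2=X_l$ to $\varphi$, and substitute
$$X_l=\sum_{i=0}^{D-1}\beta_l^{2^i}\,Y_i.\tag{6}$$
We obtain a set $\mathcal E$ of polynomials of degree at most two in $Y_0,\dots,Y_{D-1}$. Any common zero of $\mathcal E$ over the algebraic closure $\overline{\mathbb F}$ gives, through (6), a Boolean solution of $\varphi$.

For $c\in\overline{\mathbb F}$, write $\hat c=(c,c^2,\dots,c^{2^{D-1}})$. For $\omega\in\mathbb F$, the value of (6) at $\hat\omega$ is $\mathrm{Tr}(\beta_l\omega)$. The trace form is nondegenerate, so these values range over all of $\mathbb F_2^v$. Thus, if $\varphi$ is satisfiable, $\hat\omega$ is a common zero of $\mathcal E$ for some $\omega\in\mathbb F$.

Let $\mathcal M$ be the set of monomials of degree at most two in the $Y_i$, including $1$. Write each $\Phi\in\mathcal E$ as $\sum_{g\in\mathcal M}\Phi_g\,g$. Indices $i$ are taken modulo $D$.

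**Unknowns:** There is one binary unknown $e_{i,g,\alpha,a}$ for each index $i$, monomial $g\in\mathcal M$, point $\alpha\in\mathbb F_q$, and *label* $a=(a_0,\dots,a_r)\in\mathbb F_q^{r+1}$.

For $0\le j<J$ with base-$h$ digits $j_0,\dots,j_{r-1}$, put
$$w(a)_j=\prod_{l<r}a_l^{j_l},$$
with the convention $0^0=1$. Define $J\times J$ matrices over $\mathbb F$ by
$$M_{i,g}(e)=\sum_{\alpha,a}e_{i,g,\alpha,a}\;L_\alpha(\zeta)\,a_r\;w(a)\,w(a)^{\top}.\tag{7}$$
Let $\mu_{i,g}(j)$ be the entry $(j,0)$ of $M_{i,g}(e)$.

**Constraints:** We require:

- **(C1)** Every $M_{i,g}(e)$ is Hankel: its entry $(j,j')$ depends only on $j+j'$.
- **(C2)** $\mu_{i+1,g}(j)=\mu_{i,g}(2j)$ for all $i$, all $g$, and $0\le j<2K$.
- **(C3)** $\mu_{i,Y_ig}(j)=\mu_{i,g}(j+1)$ for all $i$, all $g$ of degree at most one, and $0\le j<2K$.
- **(C4)** $\sum_g\Phi_g\,\mu_{0,g}(j)=0$ for all $\Phi\in\mathcal E$ and $0\le j<K$.
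- **(C5)** $\mu_{0,1}(0)=1$.

These are linear equations in $e$ with coefficients in $\mathbb F$. Expanding them in a basis of $\mathbb F$ over $\mathbb F_2$ gives the system $He=y$.

Let $t_0=D|\mathcal M|q$ be the number of triples $(i,g,\alpha)$. The number of unknowns is
$$m=t_0q^{r+1}\le t_0q\,J^{1+\gamma}\le t_0q\,(4h)^2K^{1+\gamma}.$$
Set $t=t_0q(4h)^2$, which is $(v\log K)^{O(1/\gamma)}$. The system can be written down in time $\mathrm{poly}(|\varphi|,v,K)$.

### B.2 Completeness

Let $\hat\omega$ be a common zero of $\mathcal E$ with $\omega\in\mathbb F$, and put $\omega_i=\omega^{2^i}$. Since $\omega^{2^D}=\omega$, we have $\omega_{i+1}=\omega_i^2$ for all $i$ modulo $D$.

For each triple $(i,g,\alpha)$, set exactly one unknown to $1$, namely the one with label
$$a_l=Q[\omega_i^{h^l}](\alpha)\quad(0\le l<r),\qquad a_r=Q[g(\hat\omega)](\alpha).$$
The resulting vector $e$ has weight $t_0\le t$.

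By (7), entry $(j,j')$ of $M_{i,g}(e)$ equals $\sum_\alpha L_\alpha(\zeta)R(\alpha)$, where
$$R=Q[g(\hat\omega)]\cdot\prod_{l<r}Q[\omega_i^{h^l}]^{\,j_l+j'_l}.$$
The degree of $R$ is at most $(v-1)(1+2r(h-1))<q$. By (5), the entry equals
$$R(\zeta)=g(\hat\omega)\,\omega_i^{\,j+j'}.$$
Constraints (C1)–(C5) follow directly from this formula.

### B.3 Soundness

Let $e$ be a solution of weight at most $K$. By (7), each $M_{i,g}(e)$ has rank at most $K$.

Call an infinite sequence *$K$-recurrent* if it has the form $j\mapsto b^\top T^jb'$ for a square matrix $T$ of order at most $K$. If $\nu$ is $K$-recurrent, so are $j\mapsto\nu(2j)$ and $j\mapsto\nu(j+1)$.

Two $K$-recurrent sequences that agree on their first $2K$ terms are equal. Indeed, their difference is $2K$-recurrent, so by the Cayley–Hamilton theorem it obeys a monic recurrence of order at most $2K$.

**Step 1: Extending the sequences.** Among the first $K+1$ columns of $M_{i,g}(e)$, some column is a linear combination of the preceding ones. By (C1), this gives a monic recurrence of order at most $K$ for $\mu_{i,g}(0),\dots,\mu_{i,g}(J-1)$. If the first column is zero, these terms all vanish.

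Extend $\mu_{i,g}$ to all $j\ge0$ by this recurrence. The extension is $K$-recurrent, via the companion matrix. Both sides of (C2) and (C3) are now $K$-recurrent and agree on $2K$ terms. Hence (C2) and (C3) hold for every $j\ge0$.

**Step 2: Removing repeated roots.** Choose $\rho$ with $2^\rho\ge K$. Applying (C2) repeatedly gives
$$\mu_{i,g}(j)=\mu_{i-\rho,g}(2^\rho j)=b^\top\big(T^{2^\rho}\big)^j\,b'$$
for some $T$ of order at most $K$. In characteristic two, a Jordan block $cI+S$ of order at most $K$ satisfies
$$(cI+S)^{2^\rho}=c^{2^\rho}I+S^{2^\rho}=c^{2^\rho}I.$$
So $T^{2^\rho}$ is diagonalizable over $\overline{\mathbb F}$, and
$$\mu_{i,g}(j)=\sum_{c\in\overline{\mathbb F}}A_{i,g}(c)\,c^j\qquad(j\ge0),\tag{8}$$
with at most $K$ nonzero coefficients. These coefficients are unique, because Vandermonde matrices are invertible.

**Step 3: Comparing coefficients.** Squaring is a bijection of $\overline{\mathbb F}$. Substituting (8) into (C2) and (C3) therefore gives
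$$A_{i+1,g}(c^2)=A_{i,g}(c),\qquad A_{i,Y_ig}(c)=c\,A_{i,g}(c).$$
Write $A_g=A_{0,g}$. The first identity yields $A_{i,g}(c^{2^i})=A_g(c)$ for $0\le i<D$. The second, evaluated at $c^{2^i}$, then yields
$$A_{Y_ig}(c)=c^{2^i}A_g(c)$$
whenever $g$ has degree at most one. Using this at most twice, we obtain
$$A_g(c)=g(\hat c)\,A_1(c)\qquad\text{for every }g\in\mathcal M.\tag{9}$$

**Step 4: Recovering a solution.** For $\Phi\in\mathcal E$, constraint (C4) together with (8) and (9) says that
$$\sum_cA_1(c)\,\Phi(\hat c)\,c^j=0\qquad(0\le j<K).$$
At most $K$ values of $c$ have $A_1(c)\ne0$. By Vandermonde invertibility, $\Phi(\hat c)=0$ for each of them. By (C5), $\sum_cA_1(c)=1$, so at least one such $c$ exists. Then $\hat c$ is a common zero of $\mathcal E$, and $\varphi$ is satisfiable. $\square$
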